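# Delayed Bandits Between the Two Worlds: The Price of Delay Scales with the Shortfall of the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a parameter-free algorithm for $K$-armed bandits with arbitrary delays whose regret adapts to environments between the stochastic and the adversarial extremes. Let $\sigma_{\max}$ be the largest number of outstanding observations. Let $G^*$ be the *shortfall* of the best arm, that is, its expected total loss $L^*$ minus the sum of the smallest expected losses of the individual rounds. We show that delays add only $O(\sigma_{\max}\log K+\sqrt{\sigma_{\max}G^*\log K})$ to the regret bound, and never more than the minimax amount. The delay-free part of the bound is both first-order and gap-dependent. In a stochastic environment with average gap $\bar\Delta$ and an unknown amount $C$ of oblivious corruption, the price of delay is $O(\sigma_{\max}\bar\Delta+\min\{C,\sqrt{\sigma_{\max}C\log K}\})$. We prove matching lower bounds for both prices. The analysis rests on three ingredients: (1) observable regret certificates, which combine learners at a constant-factor cost; (2) a control of distribution drift in terms of gaps instead of losses; and (3) a batched learner that pays for late observations in advance.

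## 1 Introduction

**Table 1.** Regret bounds up to universal constants. Here $T$ is the horizon, $H=\sum_{i\ne i^*}1/\Delta_i$, and $\mathrm{Skip}=\min_{\mathcal S}\{|\mathcal S|+\sqrt{D_{\bar{\mathcal S}}\log K}\}$, where $D_{\bar{\mathcal S}}$ is the total delay outside $\mathcal S$. In the bounds of Masoudian et al., $S^*=O(K^{1/3}\,\mathrm{Skip})$ counts skipped rounds and $\hat\sigma_{\max}\ge\sigma_{\max}-S^*-1$ counts outstanding observations after skipping.

| Paper | Regime | Bound |
|---|---|---|
| Zimmert and Seldin (2020) | adversarial | $\sqrt{KT}+\mathrm{Skip}$ |
| Masoudian et al. (2024) | stochastic | $H\log T+H\hat\sigma_{\max}/\log K+K\hat\sigma_{\max}+S^*$ |
| | adversarial | $\sqrt{KT}+\mathrm{Skip}+K\hat\sigma_{\max}+S^*$ |
| Schlisselberg et al. (2025), known $T$ | stochastic | $H\log T+\sigma_{\max}\bar\Delta$ |
| | adversarial | $\sqrt{KT\log T}+\mathrm{Skip}$ |
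| This paper | corruption $C\ge0$ | $H\log T+\sqrt{CH\log T}+\sigma_{\max}\bar\Delta+\min\{C,\sqrt{\sigma_{\max}C\log K}\}$ |
| | all | $\sqrt{KL^*}+K\log(1+T/K)+\min\{\mathrm{Skip},\ \sigma_{\max}\log K+\sqrt{\sigma_{\max}G^*\log K}\}$ |

The cost of delayed feedback differs sharply between the two classical bandit models. With a fixed delay $d$, it is about $d\bar\Delta$ for stochastic losses and about $\sqrt{dT\log K}$ for adversarial ones. A best-of-both-worlds guarantee covers both cases. However, it offers only the adversarial rate as soon as the losses depart slightly from the stochastic model. We ask what determines the cost in between.

Joulani et al. (2013) showed that delays enter stochastic regret additively, and Lancewicki et al. (2021) gave a lower bound of order $d\bar\Delta$. For adversarial losses, the work of Cesa-Bianchi et al. (2019) and Thune et al. (2019) led to the bound of Zimmert and Seldin (2020). Masoudian et al. (2022) proved that this bound is tight for non-increasing delays. They also obtained best-of-both-worlds guarantees when the maximal delay is known.

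Our starting point is the theorem of Masoudian, Zimmert, and Seldin (2024), which needs no knowledge of the delays. They left open whether its factor $K^{1/3}$ and its additional stochastic terms are necessary. Schlisselberg et al. (2025) removed them, at the cost of a known horizon and a factor $\sqrt{\log T}$ in the adversarial regime. Neither theorem covers intermediate regimes.

Without delays, such regimes are better understood. Tsallis-INF (Zimmert and Seldin, 2021) has regret $O(H\log T+\sqrt{CH\log T})$ in the corruption model of Lykouris et al. (2018). Zhang (2026) combines minimax-optimal first-order regret with best-of-both-worlds guarantees. We do not claim these delay-free rates as new. With delays, van der Hoeven and Cesa-Bianchi (2022) proved first-order bounds in a more general, arm-dependent model. Their leading term carries logarithmic factors, and their delay terms scale with the losses.

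We show that the delay term scales with the shortfall $G^*$. The shortfall is at most $L^*$, is at most $C$, and vanishes in every stochastic environment. For example, take two arms, delay $\sqrt T$, and losses that are i.i.d. with means near $1/2$ except in $\sqrt T$ arbitrary rounds. The earlier results in Table 1 give $O(T^{3/4})$. Ours gives $O(\sqrt T)$, whatever the gap.

Our contributions are as follows.

1. We prove a regret bound whose delay term depends on the shortfall and whose delay-free term is first-order and gap-dependent (Theorem 1).
2. We determine the price of delay at every corruption level (Corollary 2). The same algorithm has adversarial regret $O(\sqrt{KT}+\mathrm{Skip})$ and needs no input other than $K$.
3. We show that both delay terms are optimal up to constants (Theorem 3).

## 2 Problem setting

There are $K\ge2$ arms. In round $t$ the learner draws $I_t$ from a distribution $x_t$ and suffers $\ell_{t,I_t}$. The pair $(t,\ell_{t,I_t})$ arrives at the end of round $t+d_t$. The delays $d_t\in\{0,1,\dots,\infty\}$ are unknown and fixed in advance.

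The vectors $\ell_t\in[0,1]^K$ are independent across rounds, with arbitrary distributions and means $\mu_t$. This includes the stochastic regime (identical distributions) and the oblivious adversarial regime (deterministic vectors). For an unknown horizon $T\ge2$, the pseudo-regret is
$$\overline{Reg}_T=\mathbb E\sum_{t=1}^T\ell_{t,I_t}-L^*,\qquad L^*=\min_i\sum_{t=1}^T\mu_{t,i}.$$

For $\mathcal S\subseteq[T]$ and $\bar{\mathcal S}=[T]\setminus\mathcal S$, put
$$D_{\bar{\mathcal S}}=\sum_{t\in\bar{\mathcal S}}d_t,\qquad \sigma_{\bar{\mathcal S}}=\max_{t\le T}\big|\{s\in\bar{\mathcal S}:s\le t<s+d_s\}\big|,\qquad \sigma_{\max}=\sigma_{[T]}.$$
The instantaneous gaps and the shortfall are
$$g_{t,i}=\mu_{t,i}-\min_j\mu_{t,j},\qquad G^*=\min_i\sum_{t=1}^Tg_{t,i}.$$

A *gap vector* $\Delta\in[0,1]^K$ has exactly one zero coordinate $i^*$. For any gap vector, define
$$H=\sum_{i\ne i^*}\frac1{\Delta_i},\qquad \bar\Delta=\frac1K\sum_i\Delta_i,\qquad c_t=\max_i|\mu_{t,i}-\mu_{t,i^*}-\Delta_i|,\qquad C=\sum_{t=1}^Tc_t.$$
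We call $C$ the corruption relative to $\Delta$. A stochastic environment with a unique best arm has $C=0$ relative to its own gaps. In every environment, $G^*\le\min\{L^*,C\}$.

We write $a\lesssim b$ when $a\le cb$ for a universal constant $c$.

## 3 Algorithm

The algorithm alternates between one *base learner* $\mathcal B$ and a sequence of *trials* $\mathcal A_1,\mathcal A_2,\dots$. Each round is owned by the learner that plays it. Arriving observations wait in their owner's queue, and a round is *pending* until its owner has processed it.

All played distributions have full support. The *certificate* of a learner is
$$Z=\max_i\sum_{s\text{ processed by it}}r_{s,i},\qquad r_{s,i}=\ell_{s,I_s}\Big(1-\frac{\mathbb 1(I_s=i)}{x_{s,i}}\Big)\le1 .$$

**Algorithm 1.** Set $j=1$ and make $\mathcal B$ active. For $t=1,2,\dots$:

1. Repeatedly apply the first applicable rule, until none applies.
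   - If $\mathcal B$ is active and $Z(\mathcal B)\ge2^j$, create $\mathcal A_j$ and make it active.
   - If $\mathcal A_j$ is active and $Z(\mathcal A_j)$ plus its number of pending rounds is at least $2^j$, discard it, increase $j$ by one, and resume $\mathcal B$.
   - If the active learner's queue is nonempty, let it process the first observation.
2. Obtain $x_t$ from the active learner and play $I_t\sim x_t$.
3. Append the arriving observations to their owners' queues, ordered by round.

Switching on observed regret appears, with full information, in FlipFlop (de Rooij et al., 2014) and SMART (Banerjee et al., 2024). For bandits, Bubeck and Slivkins (2012) and Auer and Chiang (2016) switch once, when a test of stochasticity fails.

Both kinds of learners use the Tsallis entropy $\psi(y)=2(\sum_i\sqrt{y_i}-1)$. The Bregman divergence of $-\psi$ is $D_\psi(y,x)=\sum_i(\sqrt{y_i}-\sqrt{x_i})^2/\sqrt{x_i}$. All optimization is over the probability simplex. The symbols $y,p,\alpha$ are local to each learner.

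**The base learner** works in batches. Batch $b$ has parameters $(\theta_b,k_b)$, starting from $(4,1)$. With $\alpha_0=0$, set
$$m_b=\theta_bk_b^2,\quad M_b=\sum_{a\le b}m_a,\quad \kappa_b=3\sqrt{\theta_b\log m_b},\quad \alpha_b=\max\{\alpha_{b-1},\sqrt{M_b},4k_b\kappa_b\}.$$
The batch plays one distribution $p_b$ until one of two events occurs:

- $m_b$ of its own observations have been processed. The next parameters are then $(\theta_b,k_b+1)$.
- $\theta_b$ of its own rounds are pending. The next parameters are then $(2\theta_b,1)$.

Observations processed during their own batch are *timely*, and $\hat R_b$ is the sum of their vectors $r_s$. The others are *late* and affect only the certificate. Define
$$y_b=\arg\max_y\Big\langle\sum_{a<b}(\hat R_a+h_a),y\Big\rangle+\alpha_b\psi(y),\qquad h_{a,i}=\frac{\kappa_a\mathbb 1(p_{a,i}\le1/2)}{\sqrt{p_{a,i}}}.$$
We take $p_b$ uniform if $k_b=1$, and $p_b=y_b$ otherwise. The bonus $h_b$, in the spirit of EXP3.P (Auer et al., 2002), covers the noise of the late observations.

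**Trial $\mathcal A_j$** has budget $B=2^j$ and type $\nu=j\bmod2$. It uses the hybrid regularizer of Zimmert and Seldin (2020), tuned to the budget:
$$F_n(y)=-\alpha_n\psi(y)+\beta\sum_iy_i\log y_i,\qquad \alpha_n=\frac{B}{64\sqrt K}+\nu(\sqrt n-1),\qquad \beta=\frac{B}{32\log K}.$$
After processing $n-1$ observations, it plays
$$y_n=\arg\min_y\Big\langle\sum_{m<n}\tilde\ell_m,y\Big\rangle+F_n(y).$$
If its $n$-th processed observation comes from round $s_n$, it sets $p_n=x_{s_n}$ and
$$\tilde\ell_{n,i}=\frac{\ell_{s_n,i}\mathbb 1(I_{s_n}=i)}{\max\{p_{n,i},\,y_{n,i}/2\}}.$$
This is the delay-adapted estimator of Jin et al. (2022) with an extra factor $1/2$. The factor ensures that small drifts cause no bias.

## 4 Regret Bounds

**Theorem 1.** *For every environment, horizon, and gap vector, Algorithm 1 satisfies*
$$\overline{Reg}_T\lesssim R_0+R_{\rm del},\tag{1}$$
*where*
$$R_0=\min\Big\{\sqrt{KL^*}+K\log(1+T/K),\ \ H\log T+\sqrt{CH\log T}\Big\},$$
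$$R_{\rm del}=\min_{\mathcal S\subseteq[T]}\Big\{|\mathcal S|+\min\Big(\sqrt{D_{\bar{\mathcal S}}\log K},\ \ \sigma_{\bar{\mathcal S}}\log K+\sqrt{\sigma_{\bar{\mathcal S}}G^*\log K}\Big)\Big\}.$$
*It also satisfies*
$$\overline{Reg}_T\lesssim H\log T+\sigma_{\max}\bar\Delta+C.\tag{2}$$

Since $\log(1+x)\le\sqrt x$, we have $R_0\le2\sqrt{KT}$. Hence (1) is always $O(\sqrt{KT}+\mathrm{Skip})$. Together with (2) at $C=0$, this improves both parts of the theorem of Masoudian et al. (2024). Through the minimum over $\mathcal S$, each excessive delay adds at most a constant to (1).

**Corollary 2.** *For every gap vector,*
$$\overline{Reg}_T\lesssim H\log T+\sqrt{CH\log T}+\sigma_{\max}\bar\Delta+\min\big\{C,\sqrt{\sigma_{\max}C\log K}\big\}.$$

*Proof.* If $C\le\sigma_{\max}\log K$, use (2). Otherwise use (1) with $\mathcal S=\emptyset$ and $G^*\le C$. ∎

The delay terms cannot be improved, even for a known fixed delay.

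**Theorem 3.** *Let all delays equal $d\in[T]$, so that $\sigma_{\max}=d$, and let $2\le A\le T$. The following hold for every algorithm.*

*(a) Some environment with $G^*\le L^*\le A$ has $\overline{Reg}_T\gtrsim\min\{T,\ d\log K+\sqrt{dA\log K}\}$.*

*(b) For every gap vector $\Delta$, some environment with corruption at most $A$ relative to a permutation of $\Delta$ has $\overline{Reg}_T\gtrsim d\bar\Delta+\min\{A,\sqrt{dA\log K}\}$.*

Theorem 1 is proved in Section 5 and Theorem 3 in Appendix E.

## 5 Analysis

If $T<K$, Theorem 1 follows from $\overline{Reg}_T\le T$, so assume $T\ge K$. We stop the process just after round $T$ is played.

Put $\sigma=\sigma_{\max}+1$. A learner plays only when its queue is empty, so it never has more than $\sigma$ pending rounds. Let $Z^*\ge0$ denote the largest value its certificate takes.

We work in the order of processing. Generate $I_t$ from $x_t$ using an independent uniform variable $\omega_t$. The pairs $(\omega_t,\ell_t)$ are independent, and no pair influences a decision before it is processed. The delays are fixed, so the pairs processed so far determine all decisions up to the next processing step. In particular, they determine the round $s$ to be processed and its distribution $x_s$. Conditionally on these pairs, $\ell_s$ therefore has its original law, and $I_s\sim x_s$ independently of it. All martingales below refer to this filtration and have at most $T$ steps.

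**Lemma 4 (Certificates).** *Let $J$ be the number of trials created, and let $Y=\sum_{t\text{ owned by }\mathcal B}\langle x_t,\Delta\rangle$. Then*
$$\overline{Reg}_T\le\sigma+5\,\mathbb E[2^J]\qquad\text{and}\qquad\overline{Reg}_T\le\mathbb E[Y+3Z^*(\mathcal B)]+2C.$$

*Proof.* Given the rounds before $t$, the mean of $r_{t,i}$ is $\langle x_t,\mu_t\rangle-\mu_{t,i}$. Hence $\overline{Reg}_T=\max_i\mathbb E\sum_tr_{t,i}$.

Since $r_{t,i}\le1$, a learner's share of this sum is at most its certificate plus its pending count. Processing does not increase that quantity, and playing increases it by one. The share of $\mathcal A_j$ is thus at most $2^j+1$. The base learner processes only while its certificate is below the current threshold, so its share is at most $2^{J+1}+1+\sigma$. Summing gives the first bound.

For the second bound, the trials together contribute at most $3\cdot2^J\mathbb 1(J\ge1)\le3Z^*(\mathcal B)$. In the remaining rounds, use $\langle x_t,\mu_t\rangle-\mu_{t,i}\le\langle x_t,\Delta\rangle+2c_t$. ∎

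### 5.1 Stochastic Analysis

By Lemma 4, bound (2) follows from the next statement.

**Lemma 5 (Base Learner).** *With $Q=H\log T+\sigma\bar\Delta$, we have $\mathbb E[Y+Z^*(\mathcal B)]\lesssim Q+C$.*

We use each batch to bound the regret of the *next* iterate, so that only noise enters the stability term. This device comes from smooth stochastic optimization (Lan, 2012; Dekel et al., 2012).

Let $\xi_s=r_s-(\langle x_s,\mu_s\rangle\mathbf 1-\mu_s)$ be the noise of round $s$. A *timely sum* of batch $b$ is a partial sum, possibly empty, of its timely vectors $\xi_s$ in processing order. *Late sums* are defined in the same way. Set
$$W_b=\max_{\text{timely sums }\xi}\ \max_y\{\langle\xi+h_b,y\rangle-\alpha_bD_\psi(y,y_b)\},\qquad W_b'=\max_{\text{late sums }\xi}\ \max_i(\xi_i-h_{b,i})_+ .$$
The cost of batch $b$ is $\mathcal E_b=(\alpha_b-\alpha_{b-1})\psi(y_b)+W_b+W_b'$, a sum of three nonnegative terms. Let $\mathcal E=\sum_b\mathcal E_b$.

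**Lemma 6 (Batch Cost).** *Conditionally on the history at the start of batch $b$,*
$$\mathbb E[\mathcal E_b]\lesssim\frac K{m_b}+\begin{cases}\kappa_b\sqrt K,&k_b=1,\\ (m_b/\sqrt{M_b}+\kappa_b)\,\psi(y_b),&k_b\ge2.\end{cases}$$

The proof is in Appendix B.

**Proof of Lemma 5.** Let $V_b$ be the optimal value in the definition of $y_b$. The optimizer is interior, so the objective at any $y$ equals $V_b-\alpha_bD_\psi(y,y_b)$.

Fix an arm $i$ and a moment during batch $N$, and let $\hat R_N$ denote the sum accumulated so far. Put $y_b'=y_{b+1}$ for $b<N$, and $y_N'=e_i$. Telescoping $V_b$ and using $\psi(e_i)=0$ gives
$$\sum_{b\le N}(\hat R_{b,i}+h_{b,i})=\sum_{b\le N}\Big[(\alpha_b-\alpha_{b-1})\psi(y_b)+\langle\hat R_b+h_b,y_b'\rangle-\alpha_bD_\psi(y_b',y_b)\Big].\tag{3}$$

For every $y$ in the simplex, $\langle r_s,y\rangle\le\langle\xi_s,y\rangle+\langle x_s,\Delta\rangle+2c_s$. Apply this to the right side of (3). Then add the processed late observations, whose noise in batch $b$ and coordinate $i$ is at most $h_{b,i}+W_b'$. The bonuses cancel, leaving
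$$Z^*(\mathcal B)\le\mathcal E+Y+2C.\tag{4}$$

Next, take (3) at the final moment with $i=i^*$. For any $y$ in the simplex,
$$\langle r_s-\xi_s,e_{i^*}-y\rangle=\langle y,\mu_s\rangle-\mu_{s,i^*}\ge\langle y,\Delta\rangle-c_s.$$
The total timely noise in coordinate $i^*$ has mean zero. If $n_b$ counts the timely observations of batch $b$, it follows that
$$\mathbb E\sum_{b<N}n_b\langle y_{b+1},\Delta\rangle\le\mathbb E\mathcal E+C.$$

Write $\rho_b=m_b\langle y_b,\Delta\rangle$ and $P=\mathbb E\sum_{b:k_b\ge2}\rho_b$. If $k_b\ge2$, then $m_b\le4m_{b-1}=4n_{b-1}$. Batch $b$ has at most $m_b+\theta_b\le2m_b$ rounds. The pairs $(\theta_b,k_b)$ are distinct, and each $\theta_b$ is a power of two not exceeding $4\sigma$. Therefore
$$P\le4(\mathbb E\mathcal E+C),\qquad \mathbb EY\le2P+16\sigma\bar\Delta,\qquad M_b\le4T+8\sigma\le20T.\tag{5}$$

It remains to sum Lemma 6, using self-bounding as in Zimmert and Seldin (2021). By Cauchy–Schwarz, $H\bar\Delta\ge(K-1)^2/K\ge K/4$, so $Q\ge\sqrt{K\sigma\log T}$. Consequently,
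$$\kappa_b\sqrt K\lesssim Q\sqrt{\theta_b/\sigma},\qquad \kappa_b^2H/m_b\lesssim Q/k_b^2.$$
Thus the terms $\kappa_b\sqrt K$ with $k_b=1$ sum to $O(Q)$. Also $\sum_bK/m_b\le K\lesssim Q$.

For $k_b\ge2$ and any $\eta\in(0,1]$, Fact 10 (Appendix A) and AM–GM give
$$\frac{m_b}{\sqrt{M_b}}\psi(y_b)\le\eta\rho_b+\frac{Hm_b}{\eta M_b},\qquad \kappa_b\psi(y_b)\le\eta\rho_b+\frac1\eta\min\Big\{2\kappa_b\sqrt K,\frac{\kappa_b^2H}{m_b}\Big\}.$$
We have $\sum_bm_b/M_b\lesssim\log T$. Since $\min\{a,a'\}\le a^{1/4}a'^{3/4}$, the minimum above is $O(Q(\theta_b/\sigma)^{1/8}k_b^{-3/2})$, and these terms sum to $O(Q)$.

Hence $\mathbb E\mathcal E\lesssim\eta P+Q/\eta$. For a small universal $\eta$, (5) now yields $P+\mathbb E\mathcal E\lesssim Q+C$. The lemma follows from (4) and (5). ∎

### 5.2 Adversarial Analysis

We prove (1) by showing that a trial with a large enough budget is unlikely to be discarded. Fix a trial and condition on the history at its creation. Sums over $n$ run over its processing steps, and $\mathbb E_n$ conditions on the history before step $n$.

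Let $f_n(x)=-2\alpha_n\sqrt x+\beta x\log x$ and $\delta_n=\alpha_{n+1}-\alpha_n$. The optimality conditions give a scalar $\lambda_n$ such that, for all $i$,
$$f_{n+1}'(y_{n+1,i})-f_{n+1}'(y_{n,i})=\lambda_n-w_{n,i},\qquad w_{n,i}=\tilde\ell_{n,i}-\delta_n(y_{n,i}^{-1/2}-1).\tag{6}$$
Thus $q_n=\langle y_n-y_{n+1},w_n\rangle$ is the sum of the two Bregman divergences of $F_{n+1}$ between $y_n$ and $y_{n+1}$. Define
$$u_n=q_n+\delta_n\psi(y_n),\qquad \zeta_n=\ell_{s_n,I_{s_n}}-\langle y_n,\tilde\ell_n\rangle,\qquad \mathrm{bias}_n=\sum_i(y_{n,i}-2p_{n,i})_+,$$
$$U=\mathbb E\sum_nu_n,\qquad \mathrm{Bias}=\mathbb E\sum_n\mathrm{bias}_n,\qquad \mathrm{Drift}=\mathrm{Bias}+\mathbb E\max_{m\ge0}\sum_{n\le m}\zeta_n.$$
Since $\mathbb E_n\tilde\ell_{n,i}=\mu_{s_n,i}\min\{1,2p_{n,i}/y_{n,i}\}$, we have
$$\mathbb E_n\tilde\ell_n\le\mu_{s_n},\qquad\langle y_n,\mu_{s_n}-\mathbb E_n\tilde\ell_n\rangle\le\mathrm{bias}_n.\tag{7}$$

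Let $V_n$ now be the optimal value in the definition of $y_n$. Evaluating the next objective at $y_n$ gives $\langle y_n,\tilde\ell_n\rangle\le V_{n+1}-V_n+u_n$. Moreover, $-V_1\le B/16$ and $V_{m+1}\le\sum_{n\le m}\tilde\ell_{n,i}$. So, for all $m$ and $i$,
$$\sum_{n\le m}\langle y_n-e_i,\tilde\ell_n\rangle\le B/16+\sum_{n\le m}u_n.\tag{8}$$
Because $r_{s_n,i}\le\zeta_n+\langle y_n-e_i,\tilde\ell_n\rangle$, the trial's certificate satisfies
$$\mathbb EZ^*\le B/16+U+\mathrm{Drift}.\tag{9}$$
Put $P_g=\mathbb E\sum_n\langle y_n,g_{s_n}\rangle$ and $P_\Delta=\mathbb E\sum_n\langle y_n,\Delta\rangle$. Take expectations in (8), once for the arm attaining $G^*$ and once for $i^*$. By (7),
$$P_g\le B+U+\mathrm{Bias}+G^*,\qquad P_\Delta\le B+U+\mathrm{Bias}+C.\tag{10}$$

The next lemma, proved in Appendix C, shows that the *mean* movement of the iterate is governed by the gaps.

**Lemma 7 (Movement).** *We have $\mathrm{KL}(y_{n+1}\|y_n)\le u_n/\beta$ and*
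$$\mathbb E_n\|y_{n+1}-y_n\|_1\le\frac3\beta(1+\mathbb E_nu_n),\qquad \|\mathbb E_ny_{n+1}-y_n\|_1\le\frac3\beta\big(\langle y_n,g_{s_n}\rangle+\mathrm{bias}_n+\mathbb E_nu_n\big).$$

Masoudian et al. (2022, 2024) control drift through pointwise bounds on ratios of probabilities. We control only its expected total.

**Lemma 8 (Aggregate Drift Control).** *Let $\mathcal S\subseteq[T]$.*

*(a) If $\beta\ge1$, then $\mathrm{Drift}\lesssim U+|\mathcal S|+D_{\bar{\mathcal S}}/\beta$.*

*(b) If $\varepsilon=(\sigma_{\bar{\mathcal S}}+1)/\beta\le1/12$, then $\mathrm{Drift}\lesssim1+U+|\mathcal S|+\varepsilon(B+G^*)$.*

We prove Lemma 8 at the end of this section. The last ingredient is proved in Appendix D.

**Lemma 9 (Stability).** *Let $B\ge704K$. If $\nu=0$, then $U\lesssim K\log(1+T/K)+KL^*/B$. If $\nu=1$, then $U\lesssim\sqrt{P_\Delta H\log T}$.*

**Proof of (1).** Call type $0$ *good* if the first expression attains $R_0$, and call type $1$ good otherwise. Consider a trial of the good type with $B\ge\Lambda(R_0+R_{\rm del})$, where $\Lambda$ is a large universal constant. Note that
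$$R_0\ge\max\{K/3,\ \log K,\ \sqrt{G^*\log K}\}.$$
In particular, $B\ge704K$ and $\beta\ge1$.

Let $\mathcal S$ attain $R_{\rm del}$. We have $\sigma_{\max}\le|\mathcal S|+\sigma_{\bar{\mathcal S}}$. Also $\sigma_{\bar{\mathcal S}}\le\sqrt{2D_{\bar{\mathcal S}}}$, because $m$ simultaneously outstanding rounds have delays at least $1,\dots,m$. Hence $\sigma\lesssim B/\Lambda$.

If the first expression attains the inner minimum in $R_{\rm del}$, then $D_{\bar{\mathcal S}}/\beta\le32B/\Lambda^2$. Otherwise,
$$(\sigma_{\bar{\mathcal S}}+1)\log K\le B/\Lambda,\qquad(\sigma_{\bar{\mathcal S}}+1)G^*\log K\le B^2/\Lambda^2,$$
so $\varepsilon\le32/\Lambda$ and $\varepsilon(B+G^*)\le64B/\Lambda$. In both cases, Lemma 8 gives $\mathrm{Drift}\lesssim U+B/\Lambda$.

For $\nu=0$, Lemma 9 gives $U\lesssim B/\Lambda$. For $\nu=1$, (10) gives $P_\Delta\lesssim B+C+U$, and Lemma 9 then implies
$$U\lesssim H\log T+\sqrt{(B+C)H\log T}\lesssim B/\sqrt\Lambda.$$
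By (9), $\mathbb EZ^*+\sigma\le B/8$ once $\Lambda$ is large enough. The trial is discarded only if $Z^*+\sigma\ge B$. By Markov's inequality, this has conditional probability at most $1/8$.

Let $j_0$ be the first index of the good type with $2^{j_0}\ge\Lambda(R_0+R_{\rm del})$. Then $\mathbb P(J>j_0+2k)\le8^{-(k+1)}$ for all $k\ge0$, so $\mathbb E[2^J]\le2^{j_0+1}\lesssim R_0+R_{\rm del}$. Since also $\sigma\lesssim R_0+R_{\rm del}$, Lemma 4 completes the proof. ∎

**Proof of Lemma 8.** Let $O_n$ be the set of the trial's rounds that are pending just after step $n$. This set is determined before step $n$. The step takes place between rounds $t_n=s_n+d_{s_n}$ and $t_n+1$, and every $s\in O_n$ satisfies $s\le t_n\le s+d_s$.

Let $\phi\ge0$ satisfy $\phi(p,p)=0$, and let $\mathcal R$ be a set of rounds. Telescoping over the steps during which each round is pending gives
$$\sum_{n:s_n\in\mathcal R}\phi(p_n,y_n)\le\sum_n\sum_{s\in O_n\cap\mathcal R}\big[\phi(x_s,y_{n+1})-\phi(x_s,y_n)\big].\tag{11}$$
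Rounds that are never processed add a nonnegative amount to the right side. We also use that, for $I=I_{s_n}$,
$$\zeta_n=\ell_{s_n,I}\big(1-\min\{y_{n,I}/p_{n,I},2\}\big).\tag{12}$$

*(a)* By (12), $\mathbb E_n(\zeta_n)_++\mathrm{bias}_n\le\|p_n-y_n\|_1$. Let $\mathcal R=\{s\le T:d_s\le\beta\}$ and $N_{\rm long}=T-|\mathcal R|$. Then $|O_n\cap\mathcal R|\le\beta+1\le2\beta$.

If $s\in O_n$, the intervals $[s,s+d_s]$ and $[s_n,s_n+d_{s_n}]$ intersect. Each unordered pair of rounds arises in this way at most once. The interval of round $s$ meets those of at most $d_s$ later rounds. Separating the steps with $s_n\notin\mathcal R$ therefore gives
$$\sum_n|O_n\cap\mathcal R|\le2\beta N_{\rm long}+\sum_{s\in\mathcal R}d_s.$$
Now apply (11) to the $\ell_1$ distance and use Lemma 7:
$$\mathrm{Drift}\le8N_{\rm long}+\frac3\beta\sum_{s\in\mathcal R}d_s+6U\le8\sum_{s\le T}\min\{1,d_s/\beta\}+6U.$$
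The last sum is at most $|\mathcal S|+D_{\bar{\mathcal S}}/\beta$.

*(b)* We smooth the $\ell_1$ distance so that its first-order change involves only the mean movement. Let $\chi_a$ be the Huber function, equal to $z^2/(2a)$ for $|z|\le a$ and to $|z|-a/2$ otherwise. Put
$$\phi(p,y)=\sum_i\phi_i,\qquad\phi_i=\chi_{\varepsilon p_i}(y_i-p_i).$$
Then $\phi\le2$ and $|y_i-p_i|\le\phi_i+\varepsilon p_i/2$. This inequality and the definition of $\chi$ give
$$|y_i-p_i|\le2\phi_i+\varepsilon y_i,\qquad(y_i-2p_i)_+\le\phi_i,\qquad p_i\min\{1,(y_i/p_i-1)^2\}\le2\phi_i.\tag{13}$$

As a function of $y_i$, the term $\phi_i$ is continuously differentiable with derivative in $[-1,1]$. Its second derivative is at most $2/(\varepsilon y_i)$ wherever it exists. Therefore
$$\phi(p,y')-\phi(p,y)\le\langle\nabla_y\phi(p,y),y'-y\rangle+\frac2\varepsilon\mathrm{KL}(y'\|y).$$

Let $X=\mathbb E\sum_n\phi(p_n,y_n)$, so that $\mathrm{Bias}\le X\le2T$. Apply (11) with $\mathcal R=\bar{\mathcal S}$, for which $|O_n\cap\mathcal R|\le\sigma_{\bar{\mathcal S}}+1=\varepsilon\beta$. Lemma 7 yields
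$$X\le2|\mathcal S|+3\varepsilon(P_g+X+U)+2U.$$
Substituting (10) and using $\varepsilon\le1/12$, we obtain
$$X\le4|\mathcal S|+6\varepsilon(B+G^*)+5U.\tag{14}$$

Finally, (7), (12), and (13) give
$$\mathbb E_n\zeta_n\le\langle p_n-y_n,g_{s_n}\rangle+\mathrm{bias}_n\le3\phi(p_n,y_n)+\varepsilon\langle y_n,g_{s_n}\rangle,\qquad\mathbb E_n\zeta_n^2\le2\phi(p_n,y_n).$$
By Doob's $L^2$ inequality, $\mathrm{Drift}\le4X+\varepsilon P_g+2\sqrt{2X}$. The claim follows from (10) and (14). ∎

## 6 Discussion

The part of the delay cost that grows with time is governed by how far the best fixed arm falls short of being best in each round. One algorithm adapts to this shortfall, to small losses, to gaps, and to corruption.

The results have three limitations.

- The analysis in processing order uses independent losses and fixed delays. It does not cover corruption that reacts to past actions.
- The gap-dependent bounds need a unique best arm in $\Delta$. Masoudian et al. (2024) make the same assumption, whereas Schlisselberg et al. (2025) state their bound without it.
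- Theorem 3 concerns the delay terms only. We do not claim that the delay-free term $\sqrt{CH\log T}$ is optimal.

## Appendix A. Auxiliary Results

Both facts are standard in the analysis of Tsallis-INF.

**Fact 10.** *For $y$ in the simplex, $\sum_i\sqrt{y_i}(1-y_i)\le\psi(y)\le2\min\{\sqrt K,\sqrt{H\langle y,\Delta\rangle}\}$. In particular, $\sum_{i:y_i\le1/2}\sqrt{y_i}\le2\psi(y)$.*

*Proof.* The lower bound follows from $\sqrt x(1-x)\le2(\sqrt x-x)$. For the upper bound, apply Cauchy–Schwarz to $\psi(y)\le2\sum_{i\ne i^*}\sqrt{y_i}$. ∎

**Fact 11.** *If $\sqrt{x_i}\,v_i\le\alpha/2$ for all $i$, then $\langle v,y-x\rangle-\alpha D_\psi(y,x)\le\frac2\alpha\sum_ix_i^{3/2}v_i^2$.*

*Proof.* Write $\sqrt{y_i}=(1+a)\sqrt{x_i}$ and $w=\sqrt{x_i}v_i/\alpha\le1/2$. The $i$-th term on the left equals $\alpha\sqrt{x_i}\,(2wa-(1-w)a^2)$, which is at most $2\alpha\sqrt{x_i}\,w^2$. ∎

## Appendix B. Proof of the Batch Cost Lemma

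Write $p=p_b$. For a round $s$ of the batch, direct computation gives $\xi_{s,i}\le2$ and $\langle p,\xi_s\rangle=0$. The conditional variance of $\xi_{s,i}$ is at most $(1-p_i)/p_i$.

The variable $1-r_{s,i}$ is nonnegative and has second moment at most $2/p_i$. As in Maurer (2003), the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives the conditional bound $\mathbb Ee^{\lambda\xi_{s,i}}\le e^{\lambda^2/p_i}$ for $\lambda\ge0$. By Ville's inequality, the partial sums $\xi$ of at most $n$ predictably selected terms satisfy
$$\mathbb P\Big(\max_\xi\xi_i>3\sqrt{n\log m_b/p_i}\Big)\le m_b^{-2}.\tag{15}$$

**Penalty.** For $\theta\ge4$ and $k\ge1$, the derivative of $k\sqrt{\log(\theta k^2)}$ in $k$ is at most $2\sqrt{\log(\theta k^2)}$. Hence, if $k_b\ge2$,
$$\alpha_b-\alpha_{b-1}\le m_b/\sqrt{M_b}+8\kappa_b.$$
If $k_b=1$, the same bound is immediate, and in addition $m_b/\sqrt{M_b}\le\kappa_b$. Together with $\psi\le2\sqrt K$, this bounds the first term of $\mathcal E_b$.

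**Timely observations.** Let $W(\xi)$ be the inner maximum in the definition of $W_b$. By (15) with $n=m_b$, outside an event of probability $K/m_b^2$, all timely sums satisfy $\sqrt{p_i}\,\xi_i\le k_b\kappa_b$ for all $i$. On the exceptional event we use $W(\xi)\le2m_b+W(0)$. The term $2m_b$ contributes at most $2K/m_b$ in expectation.

It remains to bound $W(\xi)$ for sums satisfying the above condition, which include $\xi=0$. For these,
$$\sqrt{p_i}(\xi_i+h_{b,i})\le2k_b\kappa_b\le\alpha_b/2.$$
If $k_b=1$, then $W(\xi)\le\max_i(\xi_i+h_{b,i})\le2\kappa_b\sqrt K$. If $k_b\ge2$, then $p=y_b$, and Facts 10 and 11 give
$$W(\xi)\le\langle h_b,p\rangle+\frac4{\alpha_b}\sum_ip_i^{3/2}(\xi_i^2+h_{b,i}^2)\le4\kappa_b\psi(p)+\frac4{\alpha_b}\sum_ip_i^{3/2}\xi_i^2.$$
Doob's inequality gives $\mathbb E\max_\xi\xi_i^2\le4m_b(1-p_i)/p_i$. The expected maximum of the last term is therefore at most $16m_b\psi(p)/\sqrt{M_b}$.

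**Late observations.** There are at most $\theta_b\le m_b$ of them. By (15) with $n=\theta_b$, the arms with $p_i\le1/2$ contribute at most $2K/m_b$ to $\mathbb EW_b'$.

At most one arm has $p_i>1/2$, and this requires $k_b\ge2$. By Doob's inequality and Fact 10, its contribution is at most
$$2\sqrt{2\theta_b(1-p_i)}\le2\sqrt{2\theta_b}\sum_{j\ne i}\sqrt{p_j}\le2\kappa_b\psi(p).$$
Adding the three parts proves the lemma. ∎

## Appendix C. Proof of the Movement Lemma

The KL bound holds because $\beta\,\mathrm{KL}(y_{n+1}\|y_n)\le q_n$.

For the other bounds, write $f=f_{n+1}$, $y=y_n$, $y'=y_{n+1}$, and $z_i=1/f''(y_i)\le y_i/\beta$. By (6),
$$y_i'-y_i=z_i(\lambda_n-w_{n,i})+\tau_i,\qquad \tau_i=z_i\int_{y_i}^{y_i'}\big(f''(y_i)-f''(x)\big)\,dx.$$
The function $f''$ is decreasing, so $\tau_i\ge0$. The function $x^{3/2}f''(x)$ is increasing, which gives two estimates:

- For $y_i'\le x\le y_i$,
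$$z_i\big(f''(x)-f''(y_i)\big)\le\frac{y_i}\beta\big(1-(x/y_i)^{3/2}\big)f''(x)\le\frac3{2\beta}(y_i-y_i')f''(x).$$
- For $y_i\le x\le y_i'$,
$$z_i\big(f''(y_i)-f''(x)\big)\le1-(y_i/x)^{3/2}\le\frac32\log\frac{y_i'}{y_i}\le\frac3{2\beta}\big(f'(y_i')-f'(y_i)\big).$$

In either case, integration gives $\tau_i\le\frac3{2\beta}(y_i'-y_i)(f'(y_i')-f'(y_i))$. Hence $\sum_i\tau_i\le3q_n/(2\beta)$.

For any predictable scalar $a$, write $y'-y=(\lambda_n-a)z+v$, where $v_i=z_i(a-w_{n,i})+\tau_i$. The coordinates of $y'-y$ sum to zero, and $z$ is positive and predictable. Therefore
$$\|y'-y\|_1\le2\|v\|_1,\qquad\|\mathbb E_ny'-y\|_1\le2\|\mathbb E_nv\|_1.$$
Take $a=0$ in the first inequality and $a=\min_i\mu_{s_n,i}$ in the second. By (7) and $\sum_iy_i(y_i^{-1/2}-1)=\psi(y)/2$, we get, respectively,
$$\beta\,\mathbb E_n\|v\|_1\le1+\tfrac32\mathbb E_nu_n,\qquad\beta\|\mathbb E_nv\|_1\le\langle y,g_{s_n}\rangle+\mathrm{bias}_n+\tfrac32\mathbb E_nu_n.$$
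The lemma follows. ∎

## Appendix D. Proof of the Stability Lemma

**Type $0$.** Here $\alpha_n=\alpha$ and $f_n=f$ are constant, $w_n=\tilde\ell_n$, and $u_n=q_n$. Some coordinate of the iterate does not decrease, so (6) gives $\lambda_n\ge0$. Thus only the coordinate $I=I_{s_n}$ can decrease. Since $\tilde\ell_{n,I}\le2/y_{n,I}$,
$$q_n=(y_{n,I}-y_{n+1,I})\tilde\ell_{n,I}\le2\log(y_{n,I}/y_{n+1,I}).$$
For $i\ne I$, (6) gives $\alpha(y_{n,i}^{-1/2}-y_{n+1,i}^{-1/2})\le\lambda_n$, and so
$$\log\frac{y_{n+1,i}}{y_{n,i}}\le2\Big(\sqrt{\frac{y_{n+1,i}}{y_{n,i}}}-1\Big)\le\frac{2\lambda_n\sqrt{y_{n+1,i}}}\alpha.$$
Let $y$ be the last iterate. Telescoping $\sum_i\log y_{n,i}$ yields
$$\sum_nq_n\le2\sum_i\log\frac1{Ky_i}+\frac{4\sqrt K}\alpha\sum_n\lambda_n.$$

Put $\tilde L_i=\sum_n\tilde\ell_{n,i}$. Summing (6) gives $f'(y_i)-f'(1/K)=\sum_n\lambda_n-\tilde L_i$. For every $i$, this implies
$$\sum_n\lambda_n\le\tilde L_i+\alpha\sqrt K+\beta\log K,\qquad\frac1{\sqrt{Ky_i}}\le1+\frac{\tilde L_i}{\alpha\sqrt K}.$$
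The first inequality uses $y_i\le1$. The second is trivial for $y_i\ge1/K$ and otherwise uses $\sum_n\lambda_n\ge0$.

By (7), $\mathbb E\tilde L_i\le\sum_{t\le T}\mu_{t,i}$. Apply the first inequality to the best arm, and apply Jensen's inequality to the logarithm of the second. Since $\alpha\sqrt K=B/64\ge K$,
$$U\le4K\log(1+T/K)+256KL^*/B+12K.$$
The last term is absorbed because $T\ge K$.

**Type $1$.** Here $\alpha_n\ge10+\sqrt n$ and $\delta_n\le1/(2\sqrt n)$. Write $y=y_n$ and $v=w_n-\langle y,\tilde\ell_n\rangle\mathbf 1$. Since $\langle y,\tilde\ell_n\rangle\le2$, we have $\sqrt{y_i}\,v_i\ge-5/2$. Using $q_n\ge\alpha_{n+1}D_\psi(y_{n+1},y)$ and Fact 11 for the vector $-2v$, we get
$$q_n\le2q_n-\alpha_{n+1}D_\psi(y_{n+1},y)\le\frac8{\alpha_{n+1}}\sum_iy_i^{3/2}v_i^2.$$
The vector $\tilde\ell_n$ has at most one nonzero coordinate, and $\mathbb E_n\tilde\ell_{n,j}^2\le2/y_j$. Hence
$$\mathbb E_n\sum_iy_i^{3/2}\big(\tilde\ell_{n,i}-\langle y,\tilde\ell_n\rangle\big)^2\le2\sum_{i,j}y_i^{3/2}\frac{(\mathbb 1(i=j)-y_j)^2}{y_j}=2\sum_i\sqrt{y_i}(1-y_i)\le2\psi(y).$$
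Also $\sum_iy_i^{3/2}(y_i^{-1/2}-1)^2\le\psi(y)/2$. Together these give $\mathbb E_nu_n\le35\psi(y_n)/\sqrt n$. By Fact 10 and Cauchy–Schwarz, $U\le70\sqrt{P_\Delta H(1+\log T)}$. ∎

## Appendix E. Proof of the Lower Bounds

We use the block construction of Weinberger and Ordentlich (2002) and Cesa-Bianchi et al. (2019). For $n\in[T]$, put
$$h=\min\{d,n\},\qquad m=\lfloor n/h\rfloor,\qquad q=\min\{m,\lfloor\log_2K\rfloor\},\qquad k=\lfloor m/q\rfloor.$$
Within the first $n$ rounds, form $q$ groups of $k$ blocks, each block consisting of $h$ consecutive rounds. Label the arms by vectors $v(i)\in\{\pm1\}^q$ so that every vector is used.

Each block receives an independent uniform sign $\epsilon$. Throughout a block of group $j$, arm $i$ has loss $(1+\epsilon v_j(i))/2$. The remaining rounds among the first $n$ have zero loss.

No observation from a block arrives before the block ends, so the learner's expected loss is $1/2$ in each of its rounds. Some arm has the favorable label in every group. By Khintchine's inequality, the expected regret over the first $n$ rounds is at least
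$$\frac{hq}2\sqrt{k/2}\ge\frac h4\sqrt{mq}\gtrsim\min\{n,\sqrt{dn\log K}\}.\tag{16}$$
Some deterministic choice of the signs attains this bound.

*(a)* Set all losses after round $n$ to zero. If $A\ge d\log K$, take $n=\lfloor A\rfloor$. Then $L^*\le A$, and (16) is of order $\sqrt{dA\log K}\ge d\log K$.

Otherwise take $n=\min\{T,d\lfloor\log_2K\rfloor\}$. Then $k=1$, so $L^*=0$, and (16) is of order $\min\{T,d\log K\}$. This suffices because $\sqrt{dA\log K}\le d\log K$.

*(b)* Take $n=\lfloor A/2\rfloor$. After round $n$, let the loss vector be a permutation of $\Delta$ whose zero is at a best arm of the first $n$ rounds. The corruption is at most $2n\le A$, and the later rounds add nonnegative regret. So (16) gives $\overline{Reg}_T\gtrsim\min\{A,\sqrt{dA\log K}\}$.

For the other term, following Lancewicki et al. (2021), let every loss vector equal one uniformly random permutation of $\Delta$. The first $d$ rounds are played without feedback, so some permutation gives regret at least $d\bar\Delta$ with no corruption. The worse of the two environments proves the claim. ∎
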